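\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\self}{\mathrm{self}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\vu}{{\boldsymbol u}}
\newcommand{\vw}{{\boldsymbol w}}
\newcommand{\vx}{{\boldsymbol x}}
\newcommand{\vy}{{\boldsymbol y}}
\newcommand{\vz}{{\boldsymbol z}}
\newcommand{\vzero}{{\boldsymbol 0}}
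\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Instance-Specific Sharp Rates for Least Squares under Separable Convex Constraints, at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, the expected estimation error of the least squares estimator in the sequence model over every set $\{\sum_j\psi_j(\beta_j)\leq1\}$ with even convex $\psi_j$. The rate is given by one-dimensional integrals and holds for every signal and every noise level. The constants are absolute when the noise coordinates are i.i.d., symmetric and log-concave. The result also covers heavy-tailed laws, including all Student laws with finite variance. For $\ell_q$ ellipsoids we obtain a simpler formula, with constants independent of $q\in[1,\infty)$. Shang recently obtained such rates for three families of sets, under a nondegeneracy condition and a Poincar\'e inequality. As a corollary, his theorem on $\ell_q$ ellipsoids holds without the nondegeneracy condition.
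\end{abstract}

\section{Introduction}

Fix a closed convex set $T\subset\bR^N$ and a signal $\bbeta^\star\in T$. In the sequence model one observes $\vy=\bbeta^\star+\bxi$, where $\bxi$ is a noise vector. The constrained least squares estimator (LSE) and its expected estimation error are
\[
\hat\bbeta=\Proj_T[\vy]\qquad\text{and}\qquad\cR=\bE\|\hat\bbeta-\bbeta^\star\|_2^2 .
\]
An \emph{instance-specific sharp rate} is a function of $T$, $\bbeta^\star$ and the noise law that bounds $\cR$ from above and below up to constants.

For $\bxi\sim\mathcal N(\vzero,\sigma_\xi^2I_N)$, Chatterjee \cite{Cha} identified such a rate for every $T$ through a localized Gaussian width, provided that the rate exceeds a multiple of $\sigma_\xi^2$. This width is hard to evaluate. Wei, Fang and Wainwright \cite{WFW} evaluated it for $\ell_2$ ellipsoids under regularity conditions. The worst case over $\bbeta^\star$ is studied in \cite{PN} and, for $\ell_q$ balls, in \cite{AJPU}. General inequalities for the norm of a random projection appear in \cite{PZ,Pat}. The closest work is that of Shang \cite{Sha}, whose main theorem is the following.

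\begin{Theorem}[{\cite[Theorem 2]{Sha}}]\label{thm:shang}
Let $1<q<\infty$, $a_1,\dots,a_N>0$, $\Psi(\bbeta)=\sum_j|\beta_j/a_j|^q$, $T=\{\Psi\leq1\}$ and $\bxi\sim\mathcal N(\vzero,\sigma_\xi^2I_N)$. Let $\tilde\bbeta$ minimize $\frac12\|\vy-\bbeta\|_2^2+\frac{\lambda_\self}{q}\Psi(\bbeta)$, where $\lambda_\self>0$ is determined by $\bE\Psi(\tilde\bbeta)=\bE\min\{1,\Psi(\vy)\}$. Put
\[
r_\self^2=\sum_{j=1}^N\min\Bigl\{|\beta_j^\star|^2,\frac{\lambda_\self^2}{a_j^{2q}}|\beta_j^\star|^{2q-2}\Bigr\}+\sum_{j=1}^N\min\Bigl\{\sigma_\xi^2,\Bigl(\frac{a_j^q\sigma_\xi}{\lambda_\self}\Bigr)^{2/(q-1)}\Bigr\}.
\]
If $r_\self\geq C'(q)\sigma_\xi$, then $c(q)r_\self^2\leq\cR\leq C(q)r_\self^2$.
\end{Theorem}

The same paper treats $\rho B_1^N$ and $kB_1^N\cap B_\infty^N$ under the corresponding nondegeneracy condition. It also allows symmetric noise satisfying a Poincar\'e inequality, which forces exponential tail decay. Its formulas can fail outside these hypotheses.

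\begin{Example}\label{ex:fail}
Let $T=\rho B_1^N$ and $\bbeta^\star=\vzero$, so that $\cR\leq\rho^2$. The rate of \cite[Theorem 3]{Sha} is $N\bE(|\xi_1|-\lambda)_+^2$, where $N\bE(|\xi_1|-\lambda)_+=\bE\min\{\rho,\|\bxi\|_1\}$.

Take $N=1$, standard Gaussian noise and $\rho\to0$. Then $\lambda\to\infty$, and by Cauchy--Schwarz this rate is at least $(1-o(1))\rho^2/\bP(|\xi_1|>\lambda)\gg\cR$.

Take instead $\rho=1$, Student noise with $\nu>2$ degrees of freedom and $N\to\infty$. Then the rate has order $N^{1/(\nu-1)}\gg\cR$, although the nondegeneracy condition holds.
\end{Example}

Our contribution is the following.
\begin{framed}
One explicit formula gives the sharp rate for all even separable convex constraints, all signals and all noise levels, for a class of noise laws that includes heavy tails. The constants do not depend on the constraint.
\end{framed}

\subsection{Structure of this work}
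Section~\ref{sec:main} states the general theorem, its form for $\ell_q$ ellipsoids, and examples. Section~\ref{sec:analysis} proves the general theorem, and Section~\ref{sec:outlook} lists open questions. Appendix~\ref{app:lq} treats ellipsoids. Appendix~\ref{app:aux} contains a lemma on independent sums and the computation of the examples.

\subsection{Notation}
We write $a\lesssim_\alpha b$ if $a\leq Cb$ with $C$ depending only on $\alpha$, and use $\gtrsim_\alpha$ and $\asymp_\alpha$ accordingly. Without a subscript the constant is absolute. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. The vector $\vz_J$ agrees with $\vz$ on $J$ and vanishes elsewhere. Sums over $i$ or $j$ run from $1$ to $N$.

\section{Main Results}\label{sec:main}

Let $G(t)=\bP(|\xi_1|>t)$, with $G(\infty)=0$. The following assumption is in force throughout.

\begin{Assumption}\label{ass}
The variables $\xi_j$ are i.i.d., symmetric and atomless, and $s\mapsto\log G(e^s)$ is concave from $\bR$ to $[-\infty,0]$. Moreover $\bE\xi_1^2\leq\kappa^2\sigma^2$ for some $\kappa\geq1$, where $\sigma=\min\{t:G(t)=1/2\}$ is the noise level.
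\end{Assumption}

The concavity condition is known as increasing generalized failure rate \cite{Lar}. Every symmetric log-concave density satisfies the assumption with $\kappa=3$, because $G$ is then log-concave and $G(t)\leq2^{-t/\sigma}$ for $t\geq\sigma$. The concavity also holds whenever $\log|\xi_1|$ has a log-concave density. This includes the Student laws and the symmetrized Pareto, log-normal and Weibull laws.

\paragraph{Separable constraints.}
Let $\psi_1,\dots,\psi_N:\bR\to[0,\infty]$ be even, convex and lower semicontinuous, with $\psi_j(0)=0$. Let
\begin{equation}\label{eq:T}
T=\{\bbeta\in\bR^N:\Psi(\bbeta)\leq1\},\qquad\Psi(\bbeta)=\sum_j\psi_j(\beta_j).
\end{equation}
No smoothness or growth condition is imposed. The class contains the three families of \cite{Sha}, weighted Orlicz balls, elastic net balls, and their intersections with centered boxes.

Let $b_j=\sup\{t:\psi_j(t)<\infty\}$. Write $\psi_j'$ for the right derivative on $[0,b_j)$, and set $\psi_j'(t)=\infty$ for $t\geq b_j$. For $\lambda>0$ put
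\[
\eta_{\lambda,j}(z)=\argmin_{t\in\bR}\Bigl\{\frac12(z-t)^2+\lambda\psi_j(t)\Bigr\},
\]
and let $\eta_{0,j}$ be the projection onto $[-b_j,b_j]$. The map $\eta_\lambda$ applies these functions coordinatewise. The signal enters the rate through
\[
D=\sum_j\min\{|\beta_j^\star|^2,\sigma^2\},\qquad B(\lambda)=\|\bbeta^\star-\eta_\lambda(\bbeta^\star)\|_2^2,\qquad S_\star(\lambda)=1-\Psi(\eta_\lambda(\bbeta^\star)).
\]
We think of $\lambda$ as a price and of $S_\star(\lambda)$ as the budget that the signal leaves to the noise. The noise spends
\[
F(\lambda)=\sum_jF_j(\lambda),\qquad F_j(\lambda)=\psi_j(\eta_{\lambda,j}(\xi_j)).
\]
We replace $F(\lambda)$ by a clipped mean. For $\lambda>0$ let $m_j=\psi_j(\eta_{\lambda,j}(\sigma))$, which is a median of $F_j(\lambda)$. Let $\tau\geq0$ be the least number with $\sum_j\bP(|F_j(\lambda)-m_j|>\tau)\leq1/2$, and put
\[
m(\lambda)=\sum_j\bE\bigl[(F_j(\lambda)\vee(m_j-\tau))\wedge(m_j+\tau)\bigr].
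\]
The price at which an amount $u\geq0$ of the budget is left over is
\begin{equation}\label{eq:Lambda}
\Lambda_\star(u)=\inf\{\lambda>0:\ m(\lambda)+u\leq S_\star(\lambda)\},\qquad\inf\emptyset=\infty .
\end{equation}
A \emph{price function} is a nondecreasing $\Lambda:[0,\infty)\to[0,\infty]$ with $\Lambda(0)<\infty$; we shall see that $\Lambda_\star$ is one. For a price function put
\[
V(\Lambda)=\sum_j\int_0^{b_j}2t\,G\bigl(t+\Lambda(\psi_j(t))\psi_j'(t)\bigr)\dd t .
\]

\begin{Theorem}\label{thm:main}
There are $c,C>0$ depending only on $\kappa$ such that, for every $N$, every set $T$ of the form \eqref{eq:T}, every $\bbeta^\star\in T$ and every $\sigma>0$,
\[
c\,r_\star^2\leq\bE\|\hat\bbeta-\bbeta^\star\|_2^2\leq C\,r_\star^2,\qquad\text{where}\quad r_\star^2=D+B(\Lambda_\star(0))+V(\Lambda_\star).
\]
\end{Theorem}

\paragraph{$\ell_q$ ellipsoid.}
Let $\psi_j(t)=|t/a_j|^q$ with $a_j>0$ and $1\leq q<\infty$. Then $S_\star(\lambda)>0$ for $\lambda>0$, and one scalar equation is enough. Define
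\begin{equation}\label{eq:lambdacirc}
\lambda_\circ=\inf\Bigl\{\lambda>0:\ \sum_j\bE\min\Bigl\{1,\frac{F_j(\lambda)}{S_\star(\lambda)}\Bigr\}\leq\frac12\Bigr\},\qquad S_\circ=S_\star(\lambda_\circ).
\end{equation}

\begin{Theorem}\label{thm:lq}
For every $N$, $q\in[1,\infty)$, $a_1,\dots,a_N>0$, $\bbeta^\star\in T$ and $\sigma>0$,
\[
\bE\|\hat\bbeta-\bbeta^\star\|_2^2\asymp_\kappa r_\circ^2:=D+B(\lambda_\circ)+\sum_j\bE\min\bigl\{\eta_{\lambda_\circ,j}(\xi_j)^2,\ a_j^2S_\circ^{2/q}\bigr\}.
\]
In particular, the constants do not depend on $q$.
\end{Theorem}

For Gaussian noise and fixed $q>1$, the formula of \cite{Sha} needs no correction.

\begin{Corollary}\label{cor}
Theorem~\ref{thm:shang} holds without the hypothesis $r_\self\geq C'(q)\sigma_\xi$.
\end{Corollary}

\subsection{Examples}
In both examples $\xi_1$ is a multiple of a Student variable with $\nu>2$ degrees of freedom. They are computed in Appendix~\ref{app:examples}.

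\begin{Example}\label{ex:l1}
Let $T=\rho B_1^N$ and $\bbeta^\star=\vzero$, as in Example~\ref{ex:fail}. For all $N$, $\rho$ and $\sigma$,
\[
\cR\asymp_\nu\min\bigl\{N\sigma^2,\ \rho\sigma(N\sigma/\rho)^{1/(\nu-1)},\ \rho^2\bigr\}.
\]
\end{Example}

\begin{Example}\label{ex:weighted}
Let $\Psi(\bbeta)=\sum_jj^\gamma|\beta_j|$ with $\gamma>1/\nu$. Suppose that $\sigma\leq c(\gamma,\nu)$ and $N\geq\sigma^{-1/\gamma}$. For every signal with $\Psi(\bbeta^\star)\leq1/2$,
\[
\cR\asymp_{\gamma,\nu}\begin{cases}\sigma^{(2\gamma+1)/(\gamma+1)},&\nu>2+1/\gamma,\\ \sigma^{2\gamma\nu/(\gamma\nu+1)},&\nu<2+1/\gamma.\end{cases}
\]
\end{Example}

The first exponent is the value at $q=1$ of the Gaussian exponent in \cite[Example 2]{Sha}. Below $2+1/\gamma$ degrees of freedom the LSE is polynomially slower, at each of these signals.

\subsection{Comments}

\begin{Remark}
A variance bound alone does not suffice in Theorem~\ref{thm:lq}. Let $M\geq4$ be an integer, and let $|\xi_1|$ equal $M$ with probability $M^{-2}$ and $1$ otherwise, so that $\bE\xi_1^2\leq2$. Take $q=1$, $\bbeta^\star=\vzero$, $N=M^2+1$, $a_1=1/2$ and $a_j=1/M$ for $j\geq2$. With probability at least $1/4$ all $|\xi_j|$ equal $1$, and then $|\hat\beta_1|=1/2$. So $\cR\geq1/16$. On the other hand $\lambda_\circ>1/2$, which gives $r_\circ^2\leq M^{-2}\sum_ja_j^2\leq2M^{-2}$.
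\end{Remark}

\begin{Remark}
The Poincar\'e condition of \cite[Remark 1]{Sha} permits dependent coordinates, so neither noise class contains the other. Both contain all i.i.d.\ symmetric log-concave noise.
\end{Remark}

From \cite{Sha} we take the idea of expressing the rate through coordinatewise proximal maps with a deterministic multiplier. We also take from there the elementary bound $\cR\gtrsim D$. The observation that noise coordinates raise the multiplier, which then biases the signal coordinates, underlies the lower bounds of \cite{AJPU}. Leaving out one coordinate is a standard device; see, for instance, \cite{EK}.

In \cite{Sha}, concentration of measure places the LSE within distance $\sigma_\xi$ of a penalized estimator. This additive error is the source of the nondegeneracy condition, and the concentration is unavailable for heavy tails. Our comparison is multiplicative, and it rests on two points.

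First, the price faced by a coordinate depends on how much that coordinate spends. The term $V(\Lambda_\star)$ is the second moment of the noise after the proximal maps of the penalties $t\mapsto\int_0^{\psi_j(t)}\Lambda_\star(u)\dd u$. These replace the penalties $\lambda\psi_j$.

Second, the random multiplier need not concentrate. Coordinate $j$ passes the level $t$ when $|\xi_j|$ exceeds the threshold $t+\lambda\psi_j'(t)$. By Assumption~\ref{ass}, lowering $\lambda$ multiplies the probability of passing a high threshold by more than that of passing a low one. Suppose a drop in price multiplies the contribution of low thresholds by $K$. We show that the spending at high thresholds then exceeds the budget, except with probability $Ce^{-c\sqrt K}$. The contribution of high thresholds is in turn limited by the budget.

\section{The analysis for separable constraints}\label{sec:analysis}

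\subsection{Preliminaries}

Write $Z_j=|\xi_j|$, $x_j(\lambda)=\eta_{\lambda,j}(Z_j)\in[0,Z_j]$ and $F_{-j}=\sum_{i\neq j}F_i$. First-order optimality gives, for $t,\lambda\geq0$,
\begin{equation}\label{eq:threshold}
x_j(\lambda)>t\quad\Longleftrightarrow\quad Z_j>t+\lambda\psi_j'(t),
\end{equation}
where $\lambda\psi_j'(t)=\infty$ for $t\geq b_j$, even if $\lambda=0$. The functions $x_j$ and $F_j$ are continuous and nonincreasing on $[0,\infty)$, with $F_j(0)=\infty$ allowed. Also $F_j(\lambda)=\int_0^{x_j(\lambda)}\psi_j'\leq Z_j^2/(2\lambda)$. In the same way, $B$ and $S_\star$ are continuous and nondecreasing, with $B(0)=0$, $S_\star(0)\geq0$ and $S_\star(\infty)=1$.

For $0\leq\mu<\lambda$, $k\geq1$ and $z\geq0$ we have
\begin{align}
\|\eta_\mu(\vz)-\eta_\lambda(\vz)\|_2^2&\leq(\lambda-\mu)\bigl(\Psi(\eta_\mu(\vz))-\Psi(\eta_\lambda(\vz))\bigr),\label{eq:strong}\\
z-\eta_{k\lambda,j}(z)&\leq k\bigl(z-\eta_{\lambda,j}(z)\bigr).\label{eq:shrink}
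\end{align}
The first is the sum of the strong convexity inequalities of the two proximal problems. The second is trivial if the two proximal values agree. Otherwise it follows from $(z-\eta_{\lambda,j}(z))/\lambda\in\partial\psi_j(\eta_{\lambda,j}(z))$ and the monotonicity of $\partial\psi_j$.

The concavity in Assumption~\ref{ass} gives, for $0\leq L\leq L'$ and $0<\theta\leq1$,
\begin{equation}\label{eq:igfr}
G(\theta L)G(L')\leq G(\theta L')G(L),\qquad G(\theta L)G(L)\leq G(\sqrt\theta L)^2 .
\end{equation}
A special case of the first inequality is
\begin{equation}\label{eq:tail}
G(kL)\leq2G(k\sigma)G(L)\qquad(k\geq1,\ L\geq\sigma).
\end{equation}

Let $f(x)=1-e^{-x}$. On $[0,\infty)$ it is subadditive and satisfies $\frac12(1\wedge x)\leq f(x)\leq1\wedge x$. For deterministic $g\geq0$, locally integrable on $[0,b_j)$,
\begin{equation}\label{eq:layer}
\bE f\Bigl(\int_0^{x_j(\lambda)}g\Bigr)=\int_0^{b_j}g(t)\,e^{-\int_0^tg}\,\bP(x_j(\lambda)>t)\dd t .
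\end{equation}

A \emph{budget} is a continuous nondecreasing function $S:[0,\infty)\to[0,\infty)$ that is not identically zero. For a budget put
\[
\hat\lambda_S=\min\{\lambda\geq0:F(\lambda)\leq S(\lambda)\},\qquad\cV(S)=\bE\|\vx(\hat\lambda_S)\|_2^2 .
\]
If $\hat\lambda_S>0$, then $F(\hat\lambda_S)=S(\hat\lambda_S)$.

\begin{Lemma}\label{lem:loo}
Let $S$ be a budget and $\lambda,t\geq0$. If $\bP(F(\lambda)+\psi_j(t)\leq S(\lambda))\geq\alpha$, then $\bP(x_j(\hat\lambda_S)\geq t)\geq\alpha\,\bP(x_j(\lambda)>t)$.
\end{Lemma}
\begin{proof}
The events $\{F_{-j}(\lambda)+\psi_j(t)\leq S(\lambda)\}$ and $\{x_j(\lambda)>t\}$ are independent, and the first has probability at least $\alpha$. Suppose both occur. If $\hat\lambda_S\leq\lambda$, then $x_j(\hat\lambda_S)>t$. Otherwise, every $\mu\in[\lambda,\hat\lambda_S)$ satisfies $F(\mu)>S(\lambda)\geq F_{-j}(\mu)+\psi_j(t)$, and hence $x_j(\mu)>t$. Let $\mu\uparrow\hat\lambda_S$.
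\end{proof}

The next lemma, proved in Appendix~\ref{app:median}, is the only property of $m$ that we use.

\begin{Lemma}\label{lem:median}
For every $\lambda>0$, both $\bP(F(\lambda)\geq m(\lambda))$ and $\bP(F(\lambda)\leq m(\lambda))$ are at least $\alpha_0:=1/152$.
\end{Lemma}

\subsection{Decoupling the signal from the noise}

Let $T_2=\{(\vu,\vw)\in\bR^{2N}:\Psi(\vu)+\Psi(\vw)\leq1\}$ and $\hat\lambda=\hat\lambda_{S_\star}$. Then
\begin{equation}\label{eq:T2}
\Proj_{T_2}[(\bbeta^\star,\bxi)]=\bigl(\eta_{\hat\lambda}(\bbeta^\star),\eta_{\hat\lambda}(\bxi)\bigr).
\end{equation}
Indeed, the right side is feasible. If $\hat\lambda>0$, it minimizes the Lagrangian and saturates the constraint. If $\hat\lambda=0$, it is the projection onto a box containing $T_2$. The expected squared distance from this point to $(\bbeta^\star,\vzero)$ is
\[
\cR_2=\bE B(\hat\lambda)+\cV(S_\star).
\]

\begin{Proposition}\label{prop:decouple}
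We have $\cR\geq D/4$ and $\cR\asymp_\kappa D+\cR_2$.
\end{Proposition}
\begin{proof}
Decreasing the absolute value of a coordinate preserves membership of $T$ and of $T_2$. Hence each coordinate of the projection of $\vz$ onto either set lies between $0$ and the same coordinate of $\vz$. If $\beta_j^\star\geq0$ and $\xi_j\leq-\sigma$, it follows that $\beta_j^\star-\hat\beta_j\geq\beta_j^\star\wedge\sigma$. This event has probability $1/4$, and negative $\beta_j^\star$ are symmetric. So $\cR\geq D/4$.

Let $J=\{j:|\beta_j^\star|>\sigma\}$, $\vw=\bbeta_J^\star+\bxi_{J^c}$ and $\delta^2=\|\bbeta_{J^c}^\star\|_2^2+\|\bxi_J\|_2^2$. Then $\bE\delta^2\leq\kappa^2D$. Both projections preserve zero coordinates, so
\[
\|\Proj_T[\vw]-\bbeta_J^\star\|_2=\|\Proj_{T_2}[(\bbeta_J^\star,\bxi_{J^c})]-(\bbeta_J^\star,\vzero)\|_2 .
\]
The distances from $\vy$ to $\vw$ and from $(\bbeta^\star,\bxi)$ to $(\bbeta^\star_J,\bxi_{J^c})$ both equal $\delta$, and projections are $1$-Lipschitz. So the left side is within $2\delta$ of $\|\hat\bbeta-\bbeta^\star\|_2$. The right side is within $2\delta$ of the distance from \eqref{eq:T2} to $(\bbeta^\star,\vzero)$. Thus $|\sqrt{\cR}-\sqrt{\cR_2}|\leq4\kappa\sqrt D$.
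\end{proof}

\subsection{The variance term}

\begin{Proposition}\label{prop:var}
Let $S$ be a budget, $\Lambda$ a price function and $\alpha\in(0,1]$. Suppose that
\begin{equation}\label{eq:hyp}
\bP(F(\lambda)+u\geq S(\lambda))\geq\alpha\qquad\text{whenever } u\geq0\text{ and }0<\lambda<\Lambda(u).
\end{equation}
Then $\cV(S)\lesssim_\alpha V(\Lambda)$.
\end{Proposition}

Put $\eps=\alpha/10$ and fix any $v>0$ with $\eps v^2\geq2V(\Lambda)$. It is enough to prove $\cV(S)\lesssim_\alpha v^2$. Define
\[
\Phi(\lambda)=\frac1{v^2}\sum_j\bE(x_j(\lambda)\wedge v)^2,\qquad d(\lambda)=\min\{u\geq0:\bP(F(\lambda)+u\geq S(\lambda))\geq\alpha\},
\]
and $S_0(\lambda)=S(\lambda)-d(\lambda)$. Hypothesis \eqref{eq:hyp} says that
\begin{equation}\label{eq:d}
0<\lambda<\Lambda(u)\quad\Longrightarrow\quad d(\lambda)\leq u .
\end{equation}

Given $\omega>0$, the spending of coordinate $j$ at steep levels below $v$ is
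\[
H_j(\mu)=\int_0^{x_j(\mu)\wedge v}\psi_j'(t)\,\one\{\psi_j'(t)\geq\omega/v\}\dd t .
\]
We call $\omega\geq2v^2/\lambda$ a \emph{scale} for $\lambda>0$ if
\begin{itemize}
\item[(i)] $\sum_j\bE(1\wedge F_j(\lambda)/\omega)^2\leq4\eps$, and
\item[(ii)] either $\omega=2v^2/\lambda$, or $\sum_j\bE(1\wedge H_j(\lambda)/\omega)\geq\eps/4$.
\end{itemize}

\begin{Lemma}\label{lem:scale}
Every $\lambda>0$ with $\Phi(\lambda)\leq\eps$ has a scale. If $\Phi(\lambda)=\eps$, it has a scale $\omega\geq d(\lambda)$.
\end{Lemma}
\begin{proof}
Let $\omega_0=2v^2/\lambda$ for the first claim and $\omega_0=(2v^2/\lambda)\vee d(\lambda)$ for the second. The sum in (i) is continuous in $\omega$ and decreases to zero. Let $\omega\geq\omega_0$ be the least number satisfying (i).

If $\omega>\omega_0$, then (i) is an equality. When $x_j<v$ we have $F_j\leq\omega x_j/v+H_j$. So in all cases
\[
1\wedge F_j(\lambda)/\omega\leq(1\wedge x_j(\lambda)/v)+(1\wedge H_j(\lambda)/\omega).
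\]
Minkowski's inequality gives $\sum_j\bE(1\wedge H_j(\lambda)/\omega)^2\geq(2\sqrt\eps-\sqrt\eps)^2=\eps$, and (ii) follows.

If $\omega=2v^2/\lambda$, there is nothing to prove. The remaining case is $\Phi(\lambda)=\eps$ and $\omega=d(\lambda)$. Here
\[
\eps v^2=\sum_j\int_0^v2t\,G(t+\lambda\psi_j'(t))\dd t .
\]
By \eqref{eq:d}, pairs $(j,t)$ with $\psi_j(t)<\omega$ have $\Lambda(\psi_j(t))\leq\lambda$. They contribute at most $V(\Lambda)\leq\eps v^2/2$. The other pairs have $\psi_j'(t)\geq\psi_j(t)/t\geq\omega/v$. Let $\ell_j\leq v$ be the length of $\{0\leq t<x_j(\lambda)\wedge v:\psi_j'(t)\geq\omega/v\}$. We have shown that $2v\sum_j\bE\ell_j\geq\eps v^2/2$. Since $1\wedge H_j(\lambda)/\omega\geq\ell_j/v$, (ii) holds.
\end{proof}

Given $\lambda$ and a scale $\omega$ for it, put
\[
L_*=\frac{\lambda\omega}{v},\qquad\theta_*=\frac{2v}{L_*}\leq1,\qquad K(\theta)=\frac{G(\theta L_*)}{G(L_*)}\quad(\theta_*\leq\theta\leq1).
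\]
If $\theta_*<1$, then (ii) and \eqref{eq:threshold} imply $G(L_*)>0$. If $\theta_*=1$, we simply set $K(1)=1$. By \eqref{eq:igfr},
\begin{equation}\label{eq:low}
G(\theta L)\leq K(\theta)G(L)\qquad(L\leq L_*).
\end{equation}
The following variables depend only on $(Z_i)_{i\neq j}$:
\begin{gather*}
\theta_j=\min\{\theta\in[\theta_*,1]:F_{-j}(\theta\lambda)\leq S_0(\lambda)+\omega\}\qquad(\min\emptyset=1),\\
K_j=K(\theta_j)\geq1,\qquad W_j=(S_0(\lambda)-F_{-j}(\lambda))_+/\omega .
\end{gather*}

\begin{Lemma}\label{lem:key}
We have $\bE K_j^2\lesssim_\alpha1$, and $\bP(W_j\geq z)\leq e^{3-z}$ for $z\geq0$.
\end{Lemma}
\begin{proof}
We show that, for all $\theta\in[\theta_*,1]$,
\begin{equation}\label{eq:laplace}
\bE\exp\Bigl(\frac{S_0(\lambda)-F_{-j}(\theta\lambda)}{\omega}\Bigr)\leq\exp\Bigl(3-\frac{\eps}{16}\sqrt{K(\theta)}\Bigr).
\end{equation}
The case $\theta=1$ gives the bound for $W_j$. For $1\leq k<K(\theta_*)$, choose $\theta$ with $K(\theta)=k$. If $K_j>k$, then $\theta_j<\theta$, so $F_{-j}(\theta\lambda)\leq S_0(\lambda)+\omega$. Thus \eqref{eq:laplace} gives $\bP(K_j>k)\leq e^{4-\eps\sqrt k/16}$, which bounds $\bE K_j^2$.

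Let $X_i=1\wedge F_i(\lambda)/\omega$ and $M=\sum_i\bE X_i$. By (i), a union bound and Chebyshev's inequality, the event $\{\max_iF_i(\lambda)\leq\omega,\ \sum_iX_i\leq M+1\}$ has probability at least $1-8\eps>1-\alpha$. It therefore meets $\{F(\lambda)\geq S_0(\lambda)\}$, and so
\begin{equation}\label{eq:M}
S_0(\lambda)\leq\omega(M+1).
\end{equation}

Next suppose $\theta<1$, $t\leq v$ and $\omega/v\leq p:=\psi_i'(t)<\infty$. Then $L:=t+\lambda p\geq L_*$ and $t\leq\theta_*L_*/2\leq\theta L/2$. Hence
\[
t+\theta\lambda p=\theta L+(1-\theta)t\leq\tfrac12\theta(3-\theta)L\leq\sqrt\theta L .
\]
The two inequalities in \eqref{eq:igfr} give $G(t+\theta\lambda p)\geq K(\sqrt\theta)G(L)\geq\sqrt{K(\theta)}\,G(L)$. By \eqref{eq:layer},
\begin{equation}\label{eq:boost}
\bE f(H_i(\theta\lambda)/\omega)\geq\sqrt{K(\theta)}\ \bE f(H_i(\lambda)/\omega),
\end{equation}
and this is trivially true for $\theta=1$.

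Put $a=F_i(\lambda)/\omega$ and $b=(H_i(\theta\lambda)-H_i(\lambda))/\omega\geq0$. Then $F_i(\theta\lambda)/\omega\geq a+b$. Since $X_i-X_i^2/2\leq f(a)\leq X_i$,
\[
f(a+b)=f(a)+f(b)-f(a)f(b)\geq f(a)-\tfrac12f(a)^2+\tfrac12f(b)\geq X_i-X_i^2+\tfrac12f(b).
\]
By subadditivity, $f(b)\geq f(H_i(\theta\lambda)/\omega)-f(H_i(\lambda)/\omega)$. Using (i), (ii) and \eqref{eq:boost}, we get
\[
A:=\sum_i\bE f(F_i(\theta\lambda)/\omega)\geq M-4\eps+\frac{\eps}{16}\bigl(\sqrt{K(\theta)}-1\bigr).
\]
By independence, $\bE e^{-F_{-j}(\theta\lambda)/\omega}=\prod_{i\neq j}(1-\bE f(F_i(\theta\lambda)/\omega))\leq e^{1-A}$. With \eqref{eq:M}, this proves \eqref{eq:laplace}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Write $\hat\vx=\vx(\hat\lambda_S)$. The function $\Phi$ is continuous and nonincreasing. As $\lambda\to\infty$, only the levels with $\psi_j'(t)=0$ contribute to it, so $\Phi(\infty)\leq V(\Lambda)/v^2\leq\eps/2$. Let $\lambda_1=\min\{\lambda\geq0:\Phi(\lambda)\leq\eps\}$. We use Lemma~\ref{lem:key} first at $\lambda_1$, and then at a price adapted to each level $t>v$.

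\medskip\noindent\emph{Step 1: the common price.}
We construct events $E_{j,t}\subset\{\hat x_j>2t\}$, for $0<t<b_j$, and variables $K_j$ depending only on $(Z_i)_{i\neq j}$, such that $\bE K_j^2\lesssim_\alpha1$ and
\begin{gather}
\bP\bigl(E_{j,t}\mid(Z_i)_{i\neq j}\bigr)\leq K_j\,\bP(x_j(\lambda_1)>t),\label{eq:cond}\\
\cV(S)\lesssim_\alpha v^2+\sum_j\int_0^{b_j}2t\,\bP(E_{j,t})\dd t .\label{eq:reduce}
\end{gather}
If $\lambda_1=0$, take $E_{j,t}=\{\hat x_j>2t\}$ and $K_j=1$.

Otherwise $\Phi(\lambda_1)=\eps$. Take a scale $\omega\geq d(\lambda_1)$ for $\lambda_1$, with its associated $L_*,\theta_*,\theta_j,K_j,W_j$. Put
\[
\bar\lambda=\hat\lambda_S\vee\theta_*\lambda_1,\qquad\bar\vx=\vx(\bar\lambda),\qquad\Delta_j=(F_j(\bar\lambda)-F_j(\lambda_1))_+ .
\]
If $\hat\lambda_S<\lambda_1$, then $F(\bar\lambda)\leq F(\hat\lambda_S)\leq S(\lambda_1)\leq S_0(\lambda_1)+\omega$. In particular $F(\hat\lambda_S)-F(\lambda_1)\leq\omega(1+W_1)$. Using \eqref{eq:strong} and $\theta_*\lambda_1\omega=2v^2$, we obtain
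\begin{equation}\label{eq:three}
\bar\lambda\geq\theta_j\lambda_1\ \text{ for all }j,\qquad\sum_j\Delta_j\leq\omega(1+W_1),\qquad\|\hat\vx-\bar\vx\|_2^2\leq2v^2(1+W_1).
\end{equation}
These bounds are trivial if $\hat\lambda_S\geq\lambda_1$. Define
\[
E_{j,t}=\{\bar x_j>2t,\ \Delta_j<t\omega/(2v)\}.
\]
Then $\bar x_j^2/4\leq\int_0^{b_j}2t\one_{E_{j,t}}\dd t+(2v\Delta_j/\omega)^2$. So \eqref{eq:three} and Lemma~\ref{lem:key} give \eqref{eq:reduce}.

To check \eqref{eq:cond}, put $p=\psi_j'(t)$ and $L=t+\lambda_1p$. If $L\leq L_*$, then on $E_{j,t}$ we have $Z_j>t+\bar\lambda p\geq\theta_jL$, and \eqref{eq:low} applies. If $L>L_*$, we claim that $E_{j,t}\subset\{Z_j>L\}$. Suppose that $\bar x_j>2t$ and $Z_j\leq L$. Then $2t<L$, so $\lambda_1p>L_*/2$, that is, $p>\omega/(2v)$. Also $x_j(\lambda_1)\leq t$, so $\Delta_j\geq\psi_j(2t)-\psi_j(t)\geq tp>t\omega/(2v)$. This proves the claim and \eqref{eq:cond}.

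\medskip\noindent\emph{Step 2: the levels above $v$.}
Fix $j$ and $v<t<b_j$, and put $u=\psi_j(t)$ and $p=\psi_j'(t)$. We show that
\begin{equation}\label{eq:large}
\bP(E_{j,t})\lesssim_\alpha G(t+\Lambda(u)p)+e^{-t/(4v)}\,\bP(x_j(\lambda_1)>v).
\end{equation}
If $\Lambda(u)\leq\lambda_1$, this follows from \eqref{eq:cond}. Otherwise take any $\lambda\in(\lambda_1,\Lambda(u))$ and a scale $\omega'$ for it. Denote its associated quantities by $L_*',\theta_*',\theta_j',K_j',W_j'$, and put $L'=t+\lambda p$.

Consider the event $\Omega=\{\hat x_j>2t,\ Z_j\leq L'\}$. On $\Omega$ we have $x_j(\lambda)\leq t$, so $\hat\lambda_S<\lambda$. Since $d(\lambda)\leq u$ by \eqref{eq:d}, on $\Omega$ we also have
\begin{equation}\label{eq:slack}
F_{-j}(\lambda)\leq F_{-j}(\hat\lambda_S)\leq S(\lambda)-\psi_j(2t)\leq S(\lambda)-u-tp\leq S_0(\lambda)-tp .
\end{equation}

Suppose first that $L'\leq L_*'$. We claim that $\hat x_j>2t$ implies $Z_j>\theta_j'L'$. This is clear if $Z_j>L'$, so assume $\Omega$. By \eqref{eq:slack}, $\theta_j'\leq\theta_*'\vee(\hat\lambda_S/\lambda)$. If $\hat\lambda_S\geq\theta_*'\lambda$, then $Z_j>t+\hat\lambda_Sp\geq\theta_j'L'$. Otherwise $\theta_j'L'\leq\theta_*'L_*'=2v<2t<Z_j$. This proves the claim. By \eqref{eq:low},
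\[
\bP(E_{j,t})\leq G(L')\,\bE K_j'\lesssim_\alpha G(L').
\]

Suppose next that $L'>L_*'$. On $\Omega$ we have $2t<L'$, hence $p>\omega'/(2v)$. Then \eqref{eq:slack} gives $W_j'\geq t/(2v)$. Since $W_j'$ does not depend on $Z_j$, \eqref{eq:cond} yields
\[
\bP(E_{j,t})\leq G(L')+\bE\bigl[K_j\one\{W_j'\geq t/(2v)\}\bigr]\,\bP(x_j(\lambda_1)>v).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:key}, the expectation is $\lesssim_\alpha e^{-t/(4v)}$. The constants in both cases are independent of $\lambda$. Letting $\lambda\uparrow\Lambda(u)$ proves \eqref{eq:large}.

\medskip\noindent\emph{Step 3: summation.}
By \eqref{eq:cond}, the levels $t\leq v$ contribute $\lesssim_\alpha v^2\Phi(\lambda_1)\leq v^2$ to \eqref{eq:reduce}. By \eqref{eq:large} and $\sum_j\bP(x_j(\lambda_1)>v)\leq\Phi(\lambda_1)$, the levels $t>v$ contribute $\lesssim_\alpha V(\Lambda)+v^2\lesssim v^2$.
\end{proof}

\subsection{The bias term}

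\begin{Proposition}\label{prop:bias}
If $\lambda_0\in[0,\infty)$ and $\bP(\hat\lambda\leq\lambda_0)\geq\alpha>0$, then $\bE B(\hat\lambda)\lesssim_{\alpha,\kappa}B(\lambda_0)+\cV(S_\star)+D$.
\end{Proposition}
\begin{proof}
If $\|\bbeta^\star\|_\infty\leq\sigma$, then $B(\hat\lambda)\leq\|\bbeta^\star\|_2^2=D$. Otherwise $\sigma^2\leq D$, and it suffices to bound $\bE B(\hat\lambda)$ by a multiple of
\[
r^2:=B(\lambda_0)+\sigma^2+2\cV(S_\star)/\alpha .
\]
Write $\hat\vx=\vx(\hat\lambda)$ and $Q(s)=\sum_j\bE(\hat x_j\wedge s)^4$. We prove that, for $s\geq r\sqrt{128/\alpha}$,
\begin{equation}\label{eq:biastail}
\bP(B(\hat\lambda)>s^2)\lesssim_\alpha G\Bigl(\frac{s\sigma}{2r}\Bigr)+\frac{r^4+Q(s)}{s^4}.
\end{equation}
Integration against $2s\dd s$ then finishes the proof, since
\[
\int_0^\infty2s\,G\Bigl(\frac{s\sigma}{2r}\Bigr)\dd s\leq4\kappa^2r^2,\qquad\int_0^\infty2s^{-3}Q(s)\dd s=2\cV(S_\star).
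\]

We may assume $s^2<\sup B$. Choose $\lambda_0<\mu<\lambda$ with $B(\mu)=r^2$ and $B(\lambda)=s^2$. By \eqref{eq:shrink} and \eqref{eq:strong},
\begin{equation}\label{eq:freed}
\lambda\geq\frac sr\,\mu,\qquad S_\star(\lambda)-S_\star(\mu)\geq\frac{(s-r)^2}{\lambda}\geq u:=\frac{s^2}{2\lambda}.
\end{equation}
If $B(\hat\lambda)>s^2$, then $\hat\lambda>\lambda$. So it is enough to bound $\bP(F(\lambda)>S_\star(\mu)+u)$.

The event $\{\hat\lambda\leq\mu\}=\{F(\mu)\leq S_\star(\mu)\}$ has probability at least $\alpha$, and $\bP(\|\hat\vx\|_2>r)\leq\alpha/2$. Hence $\max_jx_j(\mu)\leq r$ with probability at least $\alpha/2$. By independence,
\begin{equation}\label{eq:few}
\sum_j\bP(x_j(\mu)>r)\leq\log(2/\alpha).
\end{equation}

Let $t_j=\inf\{t\geq0:\lambda\psi_j'(t)>s\}$ and $w_j=\min\{x_j(\lambda),t_j,s/2\}$. Split the spending into a flat part and a steep part:
\[
X=\sum_j\psi_j(w_j),\qquad Y(\cdot)=\sum_jY_j(\cdot),\qquad Y_j(\cdot)=\int_0^{x_j(\cdot)\wedge r}\psi_j'(t)\one\{t>t_j\}\dd t .
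\]
We always have $X+Y(\mu)\leq F(\mu)$. Moreover $F(\lambda)=X+Y(\lambda)$ outside the events
\[
\Omega_1=\{\exists j:w_j=s/2\},\qquad\Omega_2=\{\exists j:x_j(\lambda)>t_j\vee r\}.
\]

\medskip\noindent\emph{The flat part.}
If $t<t_j\wedge(s/2)$, then $\psi_j(t)\leq ts/\lambda\leq u$. By \eqref{eq:freed}, $F(\lambda)+\psi_j(t)\leq S_\star(\lambda)$ on $\{\hat\lambda\leq\mu\}$. Lemma~\ref{lem:loo} gives $\bP(w_j>t)\leq\alpha^{-1}\bP(\hat x_j\geq t)$. Therefore
\[
\sum_j\bE w_j^2\leq r^2,\qquad\sum_j\bE w_j^4\leq Q(s)/\alpha .
\]
The variables $\psi_j(w_j)/u\leq2w_j/s$ are independent. Let $\Omega_3=\{|X-\bE X|>u/4\}$. Markov's inequality for the second and fourth moments gives
\begin{equation}\label{eq:flat}
\bP(\Omega_3)\leq\frac{64r^2}{s^2}\leq\frac\alpha2,\qquad\bP(\Omega_1)+\bP(\Omega_3)\lesssim_\alpha\frac{r^4+Q(s)}{s^4}.
\end{equation}

\medskip\noindent\emph{The steep part.}
Put $k=s/(2r)\geq1$ and $\pi=2G(k\sigma)$. For $t>t_j$, \eqref{eq:freed} gives
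\[
\lambda\psi_j'(t)\geq s\vee2k\mu\psi_j'(t)\geq k\bigl(r+\mu\psi_j'(t)\bigr).
\]
Since $r\geq\sigma$, \eqref{eq:tail} implies
\begin{equation}\label{eq:thin}
\bP(x_j(\lambda)>t)\leq\pi\,G(r+\mu\psi_j'(t))\leq\pi\,\bP(x_j(\mu)>t\wedge r)\qquad(t>t_j).
\end{equation}
Letting $t\downarrow t_j\vee r$ and using \eqref{eq:few}, we get $\bP(\Omega_2)\leq\pi\log(2/\alpha)$.

Let $h=S_\star(\mu)-\bE X+u/2$. The event $\{\hat\lambda\leq\mu\}\setminus\Omega_3$ has probability at least $\alpha/2$, and on it $0\leq Y(\mu)\leq h-u/4$. So $h>0$ and $\bE e^{-Y(\mu)/h}\geq\alpha/(2e)$. By independence, $\sum_j\bE f(Y_j(\mu)/h)\leq\log(2e/\alpha)$. Now \eqref{eq:layer} and \eqref{eq:thin} give
\[
\bP(Y(\lambda)>h)\leq2\sum_j\bE f(Y_j(\lambda)/h)\leq2\pi\log(2e/\alpha).
\]
Outside $\Omega_1\cup\Omega_2\cup\Omega_3\cup\{Y(\lambda)>h\}$ we have $F(\lambda)\leq\bE X+u/4+h\leq S_\star(\mu)+u$. Together with \eqref{eq:flat}, this proves \eqref{eq:biastail}.
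\end{proof}

\subsection{End of the proof of the upper side of Theorem~\ref{thm:main}}

As $\lambda\to\infty$ we have $F(\lambda)\to0$, so $m(\lambda)\to0$ by Lemma~\ref{lem:median}. Hence $\Lambda_\star(0)<\infty$, and $\Lambda_\star$ is a price function. Lemma~\ref{lem:median} and \eqref{eq:Lambda} have two consequences.
\begin{itemize}
\item[(a)] If $0<\lambda<\Lambda_\star(u)$, then $\bP(F(\lambda)+u>S_\star(\lambda))\geq\alpha_0$.
\item[(b)] If $\lambda>\Lambda_\star(u)$, then $\bP(F(\lambda)+u\leq S_\star(\lambda))\geq\alpha_0$.
\end{itemize}
For (b), take a point of the set in \eqref{eq:Lambda} below $\lambda$ and use the monotonicity of $F$ and $S_\star$.

By (a) and Proposition~\ref{prop:var}, $\cV(S_\star)\lesssim V(\Lambda_\star)$. By (b) with $u=0$, $\bP(\hat\lambda\leq\Lambda_\star(0))\geq\alpha_0$, so Proposition~\ref{prop:bias} gives $\bE B(\hat\lambda)\lesssim_\kappa r_\star^2$. Proposition~\ref{prop:decouple} then gives $\cR\lesssim_\kappa r_\star^2$.

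\subsection{The lower bound on the estimation error}

By (a) with $u=0$, $\bP(\hat\lambda\geq\Lambda_\star(0))\geq\alpha_0$. Hence $\bE B(\hat\lambda)\geq\alpha_0B(\Lambda_\star(0))$.

Let $t<b_j$. If $\Lambda_\star(\psi_j(t))<\infty$, apply (b) and Lemma~\ref{lem:loo}, and let $\lambda\downarrow\Lambda_\star(\psi_j(t))$. This gives
\[
\bP(x_j(\hat\lambda)\geq t)\geq\alpha_0\,G\bigl(t+\Lambda_\star(\psi_j(t))\psi_j'(t)\bigr).
\]
If $\Lambda_\star(\psi_j(t))=\infty$, then $\psi_j'(t)>0$ and the right side vanishes. Integrating and summing, $\cV(S_\star)\geq\alpha_0V(\Lambda_\star)$. By Proposition~\ref{prop:decouple}, $\cR\gtrsim_\kappa r_\star^2$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Summary and Outlook}\label{sec:outlook}

We have determined the risk of the LSE, up to constants, over every set of the form \eqref{eq:T}, at every signal and noise level. The proof uses the independence of the noise coordinates and the fact that a single multiplier orders the solutions. Intersections of several separable constraints, and dependent noise, are left open. Proposition~\ref{prop:var} does not use the variance bound, while Propositions~\ref{prop:decouple} and~\ref{prop:bias} do. It would be interesting to find the correct bias term when the variance is infinite.

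\appendix
\section{Proofs of Theorem~\ref{thm:lq} and Corollary~\ref{cor}}\label{app:lq}

\subsection{Scaling}
If $\mathcal C\ni\vzero$ is closed and convex and $k\geq1$, then
\begin{equation}\label{eq:ray}
\|\Proj_{\mathcal C}[\vz]\|_2\leq\|\Proj_{\mathcal C}[k\vz]\|_2\leq k\|\Proj_{\mathcal C}[\vz]\|_2 .
\end{equation}
This is known; see \cite[Proposition 4.2]{Han}. For completeness, let $\vu=\Proj_{\mathcal C}[\vz]$ and $\vw=\Proj_{\mathcal C}[k\vz]$. The two variational inequalities give $\langle\vw-k\vu,\vw-\vu\rangle\leq0$, whence $(\|\vw\|_2-k\|\vu\|_2)(\|\vw\|_2-\|\vu\|_2)\leq0$.

From now on $\psi_j(t)=|t/a_j|^q$. For every budget $S$ and $k\geq1$,
\begin{equation}\label{eq:budget}
\cV(S)\leq\cV(kS)\leq k^2\cV(S).
\end{equation}
The first inequality holds because $\hat\lambda_{kS}\leq\hat\lambda_S$. If these prices differ, then
\[
F(\hat\lambda_S)\leq F(\hat\lambda_{kS})\leq kS(\hat\lambda_S)=kF(\hat\lambda_S).
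\]
Now $\vx(\lambda)$ is the projection of $(Z_j)_j$ onto $F(\lambda)^{1/q}T$. By \eqref{eq:ray}, $\|\Proj_{\rho T}[\vz]\|_2/\rho=\|\Proj_T[\vz/\rho]\|_2$ is nonincreasing in $\rho>0$. So $\|\vx(\hat\lambda_{kS})\|_2\leq k^{1/q}\|\vx(\hat\lambda_S)\|_2$, both sides being zero if $F(\hat\lambda_S)=0$.

\subsection{Proof of Theorem~\ref{thm:lq}}
The sum in \eqref{eq:lambdacirc} is continuous and decreases to zero. If $S_\star(0)=0$, it tends to $N$ as $\lambda\downarrow0$. Hence $\lambda_\circ<\infty$ and $S_\circ>0$. Let $U=\sum_j(1\wedge F_j(\lambda_\circ)/S_\circ)$. Then $\bE U\leq1/2$, with equality if $\lambda_\circ>0$, and $\bE U^2\leq3/4$. The Markov and Paley--Zygmund inequalities give
\begin{equation}\label{eq:pz}
\bP(F(\lambda_\circ)\leq S_\circ)\geq\tfrac12,\qquad\text{and}\qquad\bP(F(\lambda_\circ)>S_\circ/4)\geq\tfrac1{12}\ \text{ if }\lambda_\circ>0 .
\end{equation}
Put $c_j=a_jS_\circ^{1/q}$ and $V_\circ=\sum_j\bE(x_j(\lambda_\circ)\wedge c_j)^2$, so that $r_\circ^2=D+B(\lambda_\circ)+V_\circ$.

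\paragraph{Upper side.}
The decrease $\psi_j(|\beta_j^\star|)-\psi_j((|\beta_j^\star|-t)_+)$ is concave and nondecreasing in $t\geq0$, and vanishes at $0$. So \eqref{eq:shrink} and $S_\star(0)\geq0$ give $S_\star(k\lambda)\leq kS_\star(\lambda)$ for $k\geq1$.

Take $\Lambda(u)=\lambda_\circ(1\vee u/S_\circ)$. Then \eqref{eq:hyp} holds for $S=S_\star/4$ and $\alpha=1/12$. For $\lambda<\lambda_\circ$ this follows from \eqref{eq:pz}. For $\lambda_\circ\leq\lambda<\Lambda(u)$ it follows from $S_\star(\lambda)\leq\lambda S_\circ/\lambda_\circ<u$. By Proposition~\ref{prop:var} and \eqref{eq:budget}, $\cV(S_\star)\lesssim V(\Lambda)$.

The levels $t\leq c_j$ contribute exactly $V_\circ$ to $V(\Lambda)$. Let $L_j=c_j+\lambda_\circ\psi_j'(c_j)$. Then $G(L_j)=\bP(F_j(\lambda_\circ)>S_\circ)\leq1/2$, so $L_j\geq\sigma$. For $t>c_j$ we have $\psi_j(t)/S_\circ\geq t/c_j$, and hence $t+\Lambda(\psi_j(t))\psi_j'(t)\geq tL_j/c_j$. By \eqref{eq:tail}, these levels contribute at most
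\[
\sum_j2G(L_j)\int_{c_j}^\infty2t\,G(t\sigma/c_j)\dd t\leq2\kappa^2\sum_jc_j^2G(L_j)\leq2\kappa^2V_\circ .
\]
Thus $\cV(S_\star)\lesssim_\kappa V_\circ$. By \eqref{eq:pz}, Proposition~\ref{prop:bias} applies with $\lambda_0=\lambda_\circ$ and $\alpha=1/2$. Proposition~\ref{prop:decouple} gives $\cR\lesssim_\kappa r_\circ^2$.

\paragraph{Lower side.}
By \eqref{eq:pz}, Lemma~\ref{lem:loo} applies with $S=2S_\star$, $\lambda=\lambda_\circ$, $\alpha=1/2$ and any $t\leq c_j$. So $V_\circ\leq2\cV(2S_\star)\leq8\cV(S_\star)$.

To bound $B(\lambda_\circ)$ we may assume $\lambda_\circ>0$. Multiplying $t$ by $4^{1/q}$ multiplies $t+\lambda\psi_j'(t)$ by at most $4$. Hence $\Psi(\eta_\lambda(4\bxi))\geq4F(\lambda)$. By \eqref{eq:pz}, with probability at least $1/12$ the multiplier in \eqref{eq:T2} for the noise $4\bxi$ exceeds $\lambda_\circ$. On this event $\|\Proj_{T_2}[(\bbeta^\star,4\bxi)]-(\bbeta^\star,\vzero)\|_2^2\geq B(\lambda_\circ)$. Applying \eqref{eq:ray} to $\mathcal C=T_2-(\bbeta^\star,\vzero)$ gives $B(\lambda_\circ)/12\leq16\cR_2$. Proposition~\ref{prop:decouple} gives $r_\circ^2\lesssim_\kappa\cR$.\qed

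\subsection{Proof of Corollary~\ref{cor}}
Here $\sigma\asymp\sigma_\xi$. Put $\lambda_s=\lambda_\self/q$, so that $\tilde\bbeta=\eta_{\lambda_s}(\vy)$, and let $\tilde\cR=\bE\|\tilde\bbeta-\bbeta^\star\|_2^2$. Propositions 1 and 3 of \cite{Sha}, which do not use nondegeneracy, state that
\[
\tilde\cR\asymp_qr_\self^2,\qquad\bE\|\hat\bbeta-\tilde\bbeta\|_2^2\leq\sigma_\xi^2 .
\]
We must show $\cR\asymp_q\tilde\cR$. By the second bound, this holds whenever both are $\gtrsim_q\sigma^2$.

The proof of $\cR\geq D/4$ also gives $\tilde\cR\geq D/4$. We may therefore assume $\|\bbeta^\star\|_\infty\leq\sigma$, so that $D=\|\bbeta^\star\|_2^2$. Since $\Proj_T$ and $\eta_{\lambda_s}$ are $1$-Lipschitz,
\begin{equation}\label{eq:zero}
\cR\asymp D+\cV(1),\qquad\tilde\cR\asymp D+\bE\|\vx(\lambda_s)\|_2^2,
\end{equation}
where a positive number is viewed as a constant budget.

By \eqref{eq:threshold}, $\eta_{\lambda,j}(kz)\leq k^{1\vee1/(q-1)}\eta_{\lambda,j}(z)$ for $k\geq1$ and $z\geq0$. Also $|y_j|$ and $|\xi_j|$ each exceed $\sigma$ with probability at least $1/4$. So for $p\in\{2,q,2q\}$ and all $\lambda\geq0$,
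\[
\bE|\eta_{\lambda,j}(y_j)|^p\asymp_q\bE x_j(\lambda)^p\asymp_q\eta_{\lambda,j}(\sigma)^p .
\]
Put $e(\lambda)=\sum_j\psi_j(\eta_{\lambda,j}(\sigma))>0$. The $L_1$ and $L_2$ norms of $F(\lambda)$ and of $\Psi(\eta_\lambda(\vy))$ are $\asymp_qe(\lambda)$. By Paley--Zygmund, each of these variables exceeds $c(q)e(\lambda)$ with probability at least $c(q)$. The equation for $\lambda_\self$ therefore gives $e(\lambda_s)\asymp_q1\wedge e(0)$.

We also have
\begin{equation}\label{eq:e}
\cV(e(\lambda))\asymp_q\bE\|\vx(\lambda)\|_2^2\qquad(\lambda\geq0).
\end{equation}
For the upper bound, apply Proposition~\ref{prop:var} with $S\equiv c(q)e(\lambda)$ and $\Lambda\equiv\lambda$. For the lower bound, apply Markov's inequality and Lemma~\ref{lem:loo} with $S\equiv C(q)e(\lambda)$ and $t<\eta_{\lambda,j}(\sigma)$. In both cases \eqref{eq:budget} removes the constant from the budget.

If $e(0)\geq1$, then $e(\lambda_s)\asymp_q1$, and \eqref{eq:budget}, \eqref{eq:zero} and \eqref{eq:e} give $\cR\asymp_q\tilde\cR$. If $e(0)<1$, then $\cV(1)\geq\cV(e(0))\gtrsim_q\sigma^2$. In this case $e(\lambda_s)\gtrsim_qe(0)$, so $\eta_{\lambda_s,j}(\sigma)\gtrsim_q\sigma$ for some $j$. Thus both $\cR$ and $\tilde\cR$ are $\gtrsim_q\sigma^2$.\qed

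\section{Auxiliary results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:median}}\label{app:median}
Truncating where the expected number of exceedances is constant is classical for independent sums; see \cite{HM}. Write $F_j=F_j(\lambda)$, and let $Y_j$ be $F_j$ clipped to $[m_j-\tau,m_j+\tau]$. If $\tau=0$, then $F(\lambda)=\sum_jm_j=m(\lambda)$ with probability at least $1/2$.

Suppose $\tau>0$. By minimality, $\sum_j\bP(|F_j-m_j|\geq\tau)\geq1/2$. Since $m_j$ is a median of $Y_j$, we have $\bE(Y_j-m_j)^2\leq2\Var Y_j$. So $U=\sum_j(Y_j-\bE Y_j)$ has variance $s^2\geq\tau^2/4$, and
\[
\bE U^4\leq3s^4+4\tau^2s^2\leq19s^4 .
\]
H\"older's inequality gives $\bE U_+=\frac12\bE|U|\geq s/(2\sqrt{19})$. By Cauchy--Schwarz, $\bP(U\geq0)\geq1/76$.

The event $\{F_j\geq m_j-\tau\text{ for all }j\}$ has probability at least $1/2$. Both this event and $\{U\geq0\}$ are increasing in the independent variables $F_j$, so they are positively correlated by Harris's inequality \cite{Har}. On their intersection $F(\lambda)\geq\sum_jY_j\geq m(\lambda)$. This proves the first bound, and the second is symmetric.\qed

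\subsection{Computation of the examples}\label{app:examples}
Constants here may depend on $\nu$ and $\gamma$. We have $G(t)\asymp(1+t/\sigma)^{-\nu}$. Integration gives, for $k\in\{1,2\}$, $a>0$ and $L\geq0$,
\begin{equation}\label{eq:student}
\bE\bigl(a\wedge(Z_1-L)_+\bigr)^k\asymp G(L)\bigl(a\wedge(\sigma+L)\bigr)^k .
\end{equation}
We apply Theorem~\ref{thm:lq} with $q=1$, for which $x_j(\lambda)=(Z_j-\lambda/a_j)_+$.

\paragraph{Example~\ref{ex:l1}.}
Here $S_\star\equiv1$. If $\lambda_\circ=0$, then $N(\rho\wedge\sigma)\lesssim\rho$ and $r_\circ^2\asymp N(\rho\wedge\sigma)^2$. So either $N\sigma\lesssim\rho$ and $r_\circ^2\asymp N\sigma^2$, or $\rho<\sigma$, $N\lesssim1$ and $r_\circ^2\asymp\rho^2$.

If $\lambda_\circ>0$, put $\ell=\sigma+\lambda_\circ/\rho$. By \eqref{eq:student}, $N(\sigma/\ell)^\nu(\rho\wedge\ell)\asymp\rho$ and $r_\circ^2\asymp\rho(\rho\wedge\ell)$. If $\ell\leq\rho$, then $\ell\asymp\sigma(N\sigma/\rho)^{1/(\nu-1)}$ and $\sigma N^{1/\nu}\lesssim\rho\lesssim N\sigma$. If $\ell>\rho$, then $\rho\lesssim\sigma N^{1/\nu}$. In each case $r_\circ^2$ has the order of the stated minimum.

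\paragraph{Example~\ref{ex:weighted}.}
Here $1/2\leq S_\star\leq1$. For $16^\gamma\sigma^2\leq\lambda\leq\sigma$, put $J=(\sigma/\lambda)^{1/\gamma}$ and $J'=\lambda^{-1/(2\gamma)}$, so that $4\leq4J\leq J'\leq N$. By \eqref{eq:student}, the $j$th term $\pi_j$ of the sum in \eqref{eq:lambdacirc} satisfies
\[
\pi_j\asymp\begin{cases}\sigma j^\gamma,&j\leq J,\\ \lambda(\sigma/\lambda)^\nu j^{-\gamma(\nu-2)},&J<j\leq J',\\ (\sigma/\lambda)^\nu j^{-\gamma\nu},&j>J'.\end{cases}
\]
Since $\gamma\nu>1$, the middle range carries a constant fraction of $\sum_j\pi_j$. This sum has order $\sigma J^{\gamma+1}$ if $\gamma(\nu-2)>1$, and order $(\sigma/\lambda)^\nu(J')^{1-\gamma\nu}$ if $\gamma(\nu-2)<1$. It has order one exactly when $\lambda$ has the order claimed for $\cR$. Both exponents lie in $(1,2)$, so for small $\sigma$ such $\lambda$ lie in the range considered. By monotonicity, $\lambda_\circ$ has this order.

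It remains to check that $r_\circ^2\asymp\lambda_\circ$. Take $\lambda=\lambda_\circ$. By \eqref{eq:student}, the $j$th term of $V_\circ$ is $\asymp\lambda\pi_j$ in the middle range and $\lesssim\lambda\pi_j$ in the last range. The first range contributes $\lesssim\sigma^2J=\lambda\sigma J^{\gamma+1}\lesssim\lambda$. So $V_\circ\asymp\lambda$. Finally $B(\lambda)=\sum_j(|\beta_j^\star|\wedge\lambda j^\gamma)^2\leq\lambda$ and $D\leq\sigma^2J+B(\lambda)\lesssim\lambda$.

\begin{thebibliography}{99}
\bibitem{AJPU} L. Aolaritei, M. I. Jordan, R. Pathak and A. Ulichney. Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal? arXiv:2506.10354, 2025.
\bibitem{Cha} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2014.
\bibitem{EK} N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110, 2013.
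\bibitem{Han} Q. Han. Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions. \emph{Ann. Statist.} 51, 2023.
\bibitem{Har} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
\bibitem{HM} P. Hitczenko and S. Montgomery-Smith. Measuring the magnitude of sums of independent random variables. \emph{Ann. Probab.} 29, 2001.
\bibitem{Lar} M. A. Lariviere. A note on probability distributions with increasing generalized failure rates. \emph{Oper. Res.} 54, 2006.
\bibitem{Pat} R. Pathak. On the metric projection onto a convex set: reverse H\"older inequalities and upper bounds. arXiv:2607.05117, 2026.
\bibitem{PZ} R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.
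\bibitem{PN} A. Prasadan and M. Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911, 2024.
\bibitem{Sha} Z. Shang. On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959, 2026.
\bibitem{WFW} Y. Wei, B. Fang and M. J. Wainwright. From Gauss to Kolmogorov: Localized measures of complexity for ellipses. \emph{Electron. J. Stat.} 14, 2020.
\end{thebibliography}
\end{document}
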